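# Sharp Mean-Square Performance Limits of the Constrained LMS Algorithm with Non-Gaussian Input

Claude

*Autonomous unpublished manuscript*

*Abstract*—The closed-form mean-square theory of the constrained least mean-square algorithm assumes Gaussian input. We extend it to every input distribution with finite fourth moments, using two scalars that bound the variance of quadratic forms. We find the exact worst-case stability limit and convergence rate for every input covariance and set of constraints, and the exact worst-case misadjustment when the system satisfies the constraints. Among log-concave inputs, the worst case has independent exponential components. We also bound the error of the Gaussian formula for the mean-square deviation, on both the linear and the decibel scale, uniformly in time and in the eigenvalue spread. Examples show that both error orders are optimal.

## I. Introduction

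LINEAR equality constraints let an adaptive filter use prior knowledge, such as the look direction of a beamformer or the symmetry of a linear-phase response. The constrained least mean-square (CLMS) algorithm [1] enforces them by projecting each LMS update. Its inputs, however, are often far from Gaussian.

Arablouei, Doğançay, and Werner [2] analyzed this algorithm for independent Gaussian input vectors. Let $Z$ be the covariance of the projected input and $\lambda_{\max}$ its largest eigenvalue. They proved mean-square stability for step-sizes

$$0<\mu<\frac{2}{\operatorname{tr}Z+2\lambda_{\max}}\tag{1}$$

and derived the transient and steady-state mean-square deviation (MSD) and the misadjustment. The exact Gaussian stability limit goes back to [3], [4].

Three kinds of results are available for non-Gaussian input. The exact theory of [5], [6] requires the whole fourth-moment tensor. The bounds of [7]–[9] use only a constant $\kappa$ with $E[\|u\|^2uu^\top]\preceq\kappa Z$, where $u$ is the projected input. They give worst-case guarantees rather than the learning curve, and the one-step energy argument behind them stops at $\mu=2/\kappa$. Finally, high-dimensional limits [10], [11] do predict the learning curve. The non-Gaussian result [11] assumes concentration of Hanson–Wright type and gives additive errors over a horizon comparable with the dimension.

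In this paper, we remove the Gaussian assumption from each result of [2]. For Gaussian input, our theorems return its formulas. For every log-concave input, with $r=\operatorname{tr}Z/\lambda_{\max}$, they give the following.

- The algorithm is stable if $4\mu\lambda_{\max}<1$ and $\sum_i\mu\lambda_i/(1-4\mu\lambda_i)<2$, where the $\lambda_i$ are the nonzero eigenvalues of $Z$. This is the exact worst case for every spectrum. In particular, (1) holds with $8\lambda_{\max}$ in place of $2\lambda_{\max}$.
- At a fixed stability margin, the Gaussian MSD formula has an error of order $r^{-1/2}$ at all times.
- In decibels, the transient term of that formula has a relative error of order $1/\ln r$, however far the curve has fallen.

We retain the independence of the input over time. The log-concave statements rely on a recent inequality of Letwin [14], which is quoted below.

## II. Algorithm

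Let the input $x_n\in\mathbb R^L$ and the output $y_n$ obey $y_n=x_n^\top h+v_n$, where $v_n$ is noise. The filter must satisfy $C^\top w_n=f$, where $C\in\mathbb R^{L\times K}$ has rank $K$ and $1\le K<L$. The CLMS update is

$$w_n=P[w_{n-1}+\mu(y_n-w_{n-1}^\top x_n)x_n]+q,\tag{2}$$

with $P=I-C(C^\top C)^{-1}C^\top$ and $q=C(C^\top C)^{-1}f$. The initial vector $w_0$ is deterministic and satisfies the constraints.

## III. Analysis

We write $\langle S,S'\rangle=\operatorname{tr}(SS')$ for symmetric matrices and $\|\cdot\|_F$ for the associated norm. Our assumptions are as follows.

*A1*: The inputs are independent and identically distributed (i.i.d.), with zero mean and covariance $R\succ0$. For some $0\le b\le2\le c$, the vector $\hat x=R^{-1/2}x_n$ satisfies

$$b\|S\|_F^2\le\operatorname{Var}(\hat x^\top S\hat x)\le c\|S\|_F^2\quad\text{for all symmetric }S.$$

*A2*: The noise is i.i.d., has zero mean and variance $\eta$, and is independent of the input.

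Variance conditions of this kind are familiar in random matrix theory [13]. Every zero-mean input with $R\succ0$ and finite fourth moments satisfies the inequalities in *A1* with $b=0$ and some $c$. Gaussian input has $b=c=2$, so

$$\chi=\max\{c-2,\,2-b\}$$

measures the departure from Gaussianity.

Letwin's preprint [14, Theorem 1.2], which extends an argument of Chen and Klartag, proves the following (see also [15, Theorem 2.1]). *If $\hat x$ has a log-concave density, zero mean, and identity covariance, then $\operatorname{Var}(\hat x^\top S\hat x)\le8\|S\|_F^2$ for every symmetric $S$.* Hence every log-concave input allows $b=0$ and $c=8$. Our results for general $b$ and $c$ do not use this theorem.

The optimal filter is $g=h+R^{-1}C(C^\top R^{-1}C)^{-1}(f-C^\top h)$. Put $e=h-g$, so that $PRe=0$. The minimum mean-square error is $J_0=e^\top Re+\eta$.

The matrix $Z=PRP$ has $N=L-K$ positive eigenvalues. Collect them in a diagonal matrix $\Lambda$, and their orthonormal eigenvectors in $U$. Define

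$$A=\mu\Lambda=\operatorname{diag}(a_i),\qquad z_n=\sqrt\mu\,U^\top x_n,\qquad \xi_n=\sqrt\mu\,(x_n^\top e+v_n).$$

The deviation $d_n=U^\top(w_n-g)$ has the same norm as $w_n-g$, and (2) becomes

$$d_n=(I-z_nz_n^\top)d_{n-1}+\xi_nz_n,\qquad E[\xi_nz_n]=0.\tag{3}$$

Let $Q=R^{1/2}U\Lambda^{-1/2}$ and $\hat e=R^{1/2}e$. Then $Q^\top Q=I$, $Q^\top\hat e=0$, and $z=A^{1/2}Q^\top\hat x$. The operators

$$\mathcal V(S)=E[(\hat x^\top S\hat x-\operatorname{tr}S)\hat x\hat x^\top],\qquad \mathcal W(S)=Q^\top\mathcal V(QSQ^\top)Q$$

are self-adjoint on symmetric matrices. By *A1*, their eigenvalues lie in $[b,c]$. With the abbreviation $\tilde S=A^{1/2}SA^{1/2}$, second moments are propagated by

$$\begin{aligned}T(S)&=E[(I-zz^\top)S(I-zz^\top)]\\&=S-AS-SA+\operatorname{tr}(AS)A+A^{1/2}\mathcal W(\tilde S)A^{1/2}.\end{aligned}\tag{4}$$

This operator is self-adjoint. It is also monotone, meaning that $S\succeq0$ implies $T(S)\succeq0$.

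Let $T_t$ be (4) with $\mathcal W$ replaced by $t$ times the identity. Spectral surrogates of this form appear in [12], and $T_2$ is the Gaussian operator of [2]. In the sense of quadratic forms, $T_b\le T\le T_c$. Moreover,

$$|\langle S',(T-T_2)S\rangle|\le\chi\|\tilde S'\|_F\|\tilde S\|_F.\tag{5}$$

Split $d_n=d_n'+d_n''$, where $d_n'$ solves (3) with $\xi_n=0$ and $d_n''$ solves it from a zero initial value. Since $E[d_n'']=0$, their second-moment matrices are

$$X_n=T^n(d_0d_0^\top),\qquad V_n=\sum_{k<n}T^k(\Sigma).$$

Here

$$\Sigma=E[\xi^2zz^\top]=\mu J_0A+\mu\tilde\Gamma,\qquad \Gamma=Q^\top\mathcal V(\hat e\hat e^\top)Q.$$

Because $Q^\top\hat e=0$, we may replace $\mathcal V$ by $\mathcal V-2$ in $\Gamma$. Therefore

$$\|\Gamma\|_F\le\chi\,e^\top Re,\qquad \Sigma\preceq\mu J_0(1+\chi)A.\tag{6}$$

The MSD is

$$E\|d_n\|^2=m_n+\nu_n+2\psi_n,$$

with $m_n=\operatorname{tr}X_n$, $\nu_n=\operatorname{tr}V_n$, and $\psi_n=E[d_n'^\top d_n'']$.

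### A. Mean-square stability

We call the algorithm stable if $m_n\to0$ for every $d_0$. Rank-one matrices span the symmetric matrices, so stability means that the spectral radius $\rho$ of $T$ is below one. This radius is also the worst-case exponential rate of $m_n$.

Split a symmetric $S$ into its positive and negative parts. Monotonicity gives $|\langle S,T(S)\rangle|\le\langle|S|,T(|S|)\rangle$, so $\rho$ is the largest eigenvalue of $T$. Also,

$$\langle S,S-T(S)\rangle=2\mu\operatorname{tr}(S\Lambda S)-\mu^2E[(x^\top USU^\top x)^2].$$

The stable step-sizes therefore form an interval $(0,\mu_*)$, as in [6].

On diagonal matrices, $T_t$ acts as the $N\times N$ matrix

$$\operatorname{diag}(1-2a_i+ta_i^2)+aa^\top,\qquad a=(a_1,\dots,a_N)^\top.\tag{7}$$

Denote its largest eigenvalue by $\rho_t$. The remaining eigenvalues of $T_t$ are $1-a_i-a_j+ta_ia_j$ with $i<j$. Each is at most the average of $1-2a_i+ta_i^2$ and $1-2a_j+ta_j^2$, and hence at most $\rho_t$. It follows that $\rho_b\le\rho\le\rho_c$.

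By a Schur complement, $\rho_t<1$ exactly when $ta_{\max}<2$ and

$$s_t:=\sum_i\frac{\mu\lambda_i}{2-t\mu\lambda_i}<1.$$

Let $\mu_t$ be the unique step-size in that range at which $s_t=1$. Using $s_c\le\operatorname{tr}A/(2-ca_{\max})$ and $s_b\ge\operatorname{tr}A/2$, we obtain the first result.

**Theorem 1.** *Under A1 and A2, $\rho_b\le\rho\le\rho_c$ for every step-size, and*

$$\frac{2}{\operatorname{tr}Z+c\lambda_{\max}}\le\mu_c\le\mu_*\le\mu_b\le\frac2{\operatorname{tr}Z}.$$

For $b=c=2$, this contains (1) and the exact limit of [3], [4]. Section IV shows that $\mu_c$ and $\mu_b$ are attained.

From now on, assume $\mu<\mu_c$ and put

$$\theta=\frac1{1-s_c},\qquad \omega=\frac{\|A\|_F}{2-ca_{\max}}.$$

Thus $\theta$ is the reciprocal of the stability margin. The symbol $\lesssim$ hides factors that depend only on $c$. From $s_c<1$ we get $\operatorname{tr}A<2$ and $a_{\max}<2/(c+1)\le2/3$. Consequently,

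$$a_{\max}\le\frac2r,\qquad \|A\|_F\le\frac2{\sqrt r},\qquad \omega\le\frac{c+1}2\|A\|_F\le\frac{c+1}{\sqrt r}.\tag{8}$$

We need estimates for $Y=\sum_{k\ge0}T^k(A)=(1-T)^{-1}A$ and $\zeta^\circ=\operatorname{tr}(AY)$. Inversion reverses the order of positive-definite operators. Applying the Sherman–Morrison formula to (7) gives

$$\frac{s_b}{1-s_b}\le\zeta^\circ\le\frac{s_c}{1-s_c}=\theta-1.\tag{9}$$

By (4), the equation $Y-T(Y)=A$ reads entrywise

$$Y_{ij}=\frac{1+\zeta^\circ}2\delta_{ij}+\frac{\sqrt{a_ia_j}}{a_i+a_j}\mathcal W(\tilde Y)_{ij}.$$

Multiplying by $\sqrt{a_ia_j}$ yields

$$\|\tilde Y\|_F\le\tfrac12(1+\zeta^\circ)\|A\|_F+\tfrac12ca_{\max}\|\tilde Y\|_F.$$

Hence

$$\|\tilde Y\|_F\le(1+\zeta^\circ)\omega,\qquad \Big\|Y-\frac{1+\zeta^\circ}2I\Big\|_F\le\frac c2(1+\zeta^\circ)\omega.\tag{10}$$

In particular, the spectral norm satisfies $\|Y\|\lesssim\theta$.

### B. Instantaneous MSD

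Define the diagonal matrices $G_j=T_2^j(I)$ and $H_n=\sum_{j<n}G_j$, and let $\tau_n=\operatorname{tr}(AH_n)$. In this notation, the formula of [2, Eq. (23)] is $m_n^G+\nu_n^G$, where

$$m_n^G=d_0^\top G_nd_0,\qquad \nu_n^G=\mu J_0\tau_n.$$

We first record two bounds on these matrices. Direct substitution gives

$$T_2((I-A)^{-1})=(I-A)^{-1}-2(1-s_2)A.$$

Since $s_2\le s_c<1$, monotonicity implies

$$0\preceq G_j\preceq(I-A)^{-1}\preceq3I.\tag{11}$$

Next, put $\beta_i=1-2a_i(1-a_i)$ and $\beta=\min_i\beta_i$. Then

$$(G_{j+1})_{ii}=\beta_i(G_j)_{ii}+a_i\operatorname{tr}(AG_j),$$

so $G_j\succeq\beta^jI$. As $1-\beta\le2a_{\max}$, this gives $\tau_n\ge r(1-\beta^n)/2$. Summing the recursion over $j<n$ yields

$$2(1-a_i)(\tilde H_n)_{ii}=1-(G_n)_{ii}+a_i\tau_n\le4\tau_n/r.$$

The diagonal entries of $\tilde H_n$ are thus at most $6\tau_n/r$, and they sum to $\tau_n$. Therefore

$$\|\tilde H_n\|_F\le\tau_n\sqrt{6/r}.\tag{12}$$

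We now treat the three terms of the MSD in turn. Telescoping $T^n-T_2^n$ gives

$$m_n-m_n^G=\sum_{k<n}\langle G_{n-1-k},(T-T_2)X_k\rangle.\tag{13}$$

We have $\|\tilde X_k\|_F\le\operatorname{tr}(AX_k)$, and self-adjointness gives $\sum_k\operatorname{tr}(AX_k)=d_0^\top Yd_0$. By (5) and (11),

$$|m_n-m_n^G|\le3\chi\|A\|_F\,d_0^\top Yd_0.\tag{14}$$

Similarly,

$$\nu_n-\nu_n^G=\mu\langle\tilde H_n,\Gamma\rangle+\sum_{k<n}\langle G_{n-1-k},(T-T_2)V_k\rangle.$$

By (6), $0\preceq V_k\preceq\mu J_0(1+\chi)Y$, so (10) bounds $\|\tilde V_k\|_F$. Using (5), (6), (12), and $\sum_{j<n}\|\tilde G_j\|_F\le\tau_n$, we find

$$|\nu_n-\nu_n^G|\le\chi\Big[\frac{e^\top Re}{J_0}\sqrt{\frac6r}+(1+\chi)\theta\omega\Big]\nu_n^G.\tag{15}$$

If $J_0=0$, both terms on the left vanish and no bound is needed.

For the cross term, put $S_j=T^j(I)$ and $B=I-A$. Since $E[d_k']=B^kd_0$, iterating (3) gives

$$\psi_n=-\sum_{k<n}E\big[\xi\,(z^\top B^kd_0)\,z^\top S_{n-1-k}z\big].$$

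Each expectation equals $\sqrt\mu\,\hat e^\top\mathcal V(Q\tilde S_{n-1-k}Q^\top)QA^{1/2}B^kd_0$. Here again $\mathcal V$ may be replaced by $\mathcal V-2$. Moreover,

$$\sum_k\|A^{1/2}B^kd_0\|^2=d_0^\top(2I-A)^{-1}d_0\le\|d_0\|^2.$$

The Cauchy–Schwarz inequality now yields

$$|\psi_n|^2\le\chi^2\mu\,(e^\top Re)\,\|d_0\|^2\,a_{\max}\max_j\|S_j\|\sum_{j<n}\operatorname{tr}(AS_j).$$

By (11) and (14), $\|S_j\|\lesssim\theta$. The argument for (15), with $A$ in place of $\Sigma$, bounds the last sum by $(1+\chi\theta\omega)\tau_n$. Combining these estimates with (8) proves the following.

**Theorem 2.** *Under A1 and A2, if $\mu<\mu_c$, then for all $n$ and $d_0$,*

$$|m_n-m_n^G|\lesssim\frac{\chi\theta}{\sqrt r}\|d_0\|^2,\qquad |\nu_n-\nu_n^G|\lesssim\frac{\chi\theta}{\sqrt r}\,\nu_n^G,\qquad |\psi_n|\lesssim\frac{\chi\theta}{\sqrt r}\|d_0\|\sqrt{\nu_n^G}.$$

*If $e=0$, then $\psi_n=0$, and $1/\sqrt r$ may be replaced by $\mu\|Z\|_F$.*

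Note that the bounds involve neither the horizon nor the smallest eigenvalue of $Z$.

### C. Instantaneous MSD in decibels

The additive bound on $m_n$ says little once $m_n$ is very small. For log-concave input, we now compare logarithms instead. We use a renewal expansion in the spirit of [10] and interpolate between its weights. In this subsection, $b=0$ and $c=8$.

We first show that there is an absolute constant $c_1\in(0,1]$ with

$$\operatorname{Var}\big((\alpha^\top\hat x)(\alpha'^\top\hat x)\big)\ge c_1\quad\text{for all unit vectors }\alpha,\alpha'.\tag{16}$$

Project $\hat x$ onto a plane containing both vectors. The projection $y$ is log-concave with zero mean and identity covariance, so its density is bounded by an absolute constant $M$ [16, Theorem 5.14]. In suitable orthonormal coordinates, the product in (16) is $\gamma y_1^2-(1-\gamma)y_2^2$ with $0\le\gamma\le1$.

One of the two coefficients is at least $1/2$. Hence the part of the disc $\|y\|\le2$ on which the product lies within $\epsilon$ of its mean has area at most $16\sqrt\epsilon$. Also, $\|y\|>2$ has probability at most $1/2$. Taking $\epsilon=(64M)^{-2}$ gives a variance of at least $\epsilon^2/4$, which proves (16).

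Now write $T(S)=BSB+\mathcal C(S)$, where

$$\mathcal C(S)=E[(zz^\top-A)S(zz^\top-A)]=A^{1/2}\big[\operatorname{tr}(\tilde S)I+(\mathcal W-1)\tilde S\big]A^{1/2}.$$

For diagonal $S\succeq0$ and any vector $u$, (16) gives

$$u^\top\mathcal C(S)u=\sum_iS_{ii}\operatorname{Var}(z_i\,z^\top u)\ge c_1\operatorname{tr}(\tilde S)\,u^\top Au.$$

For $l\in\{0,1\}$ and $j\ge0$, define

$$k_{lj}=\operatorname{tr}(A^{1+l}B^{2j}),\qquad \phi_{lj}=\|A^{1+l}B^{2j}\|_F\le k_{lj}.$$

The operator $\mathcal W-1$ has norm at most $7$. Therefore

$$k^-_{lj}A\preceq\mathcal C(A^lB^{2j})\preceq k^+_{lj}A,$$

where $k^+=k+7\phi$ and $k^-=\max\{c_1k,\,k-7\phi\}$ entrywise.

For any nonnegative array $k'$, define recursively

$$F_n^l(k')=A^lB^{2n}+\sum_{j<n}k'_{lj}F^1_{n-1-j}(k').$$

Compare this with the identity

$$T^n(A^l)=A^lB^{2n}+\sum_{j<n}T^{n-1-j}\big(\mathcal C(A^lB^{2j})\big).$$

Monotonicity and induction give $F_n^l(k^-)\preceq T^n(A^l)\preceq F_n^l(k^+)$. The same holds for $T_2$, because Gaussian input is log-concave.

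Take $\|d_0\|=1$ and put $\Psi(k')=d_0^\top F^0_n(k')d_0$. Both $m_n$ and $m_n^G$ lie between $\Psi(k^-)$ and $\Psi(k^+)$. For $p>1$, let $k^*=k^-(k^+/k^-)^p$ entrywise. Since $\Psi$ is a polynomial with nonnegative coefficients, Hölder's inequality gives

$$\Psi(k^+)\le\Psi(k^-)^{1-1/p}\,\Psi(k^*)^{1/p}.\tag{17}$$

It remains to bound $\Psi(k^*)$. From $k^+/k^-\le8/c_1$ and $k^+-k^-\le14\phi$, the mean-value theorem yields

$$k^*\le k+D_p\phi,\qquad D_p=14p(8/c_1)^{p-1}.$$

We have $k_{0j}\le2$, $\phi_{0j}\le2/\sqrt r$, and $\sum_jk_{1j}=s_1\le1-1/\theta$. Furthermore,

$$\phi_{1j}^2\le k_{1j}\max_i\,a_i^2(1-a_i)^{2j}\le k_{1j}\min\{a_{\max}^2,(\mathrm ej)^{-2}\},$$

where $\mathrm e$ is Euler's number. The minima sum over $j\ge0$ to at most $a_{\max}^2+2a_{\max}/\mathrm e\le2a_{\max}$. By Cauchy–Schwarz and (8), $\sum_j\phi_{1j}\le2/\sqrt r$.

Choose $p=\ln(\sqrt r/\theta)/C_0$ with $C_0=\ln(112/c_1)$, and suppose $p>1$. Then $D_p\le\sqrt r/(4\theta)$, so

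$$\sup_jk^*_{0j}\le\frac52,\qquad \sum_jk^*_{1j}\le1-\frac1{2\theta}.$$

Summing the recursion for $F^1$ gives $\sum_nF_n^1(k^*)\preceq2\theta(2I-A)^{-1}\preceq\frac32\theta I$. Hence $\Psi(k^*)\le1+\frac{15}4\theta\le5\theta$.

By (17), each of the nonnegative numbers $\ln(5\theta/m_n)$ and $\ln(5\theta/m_n^G)$ is at least $1-1/p$ times the other. Rescaling $d_0$ gives the next result.

**Theorem 3.** *Assume A1 and A2 with log-concave input, and let $\mu<\mu_8$. There is an absolute constant $C_0$ such that, if $p=\ln(\sqrt r/\theta)/C_0>1$, then for all $n$ and all $d_0\ne0$,*

$$\Big|\ln\frac{m_n}{m_n^G}\Big|\le\frac1{p-1}\ln\frac{5\theta\|d_0\|^2}{m_n^G}.$$

We have not optimized $C_0$, so this theorem is informative only for large $r$.

### D. Steady-state MSD

As $n\to\infty$, $d_n'$ vanishes in mean square and $V_n\to V=(1-T)^{-1}\Sigma$. The steady-state MSD is $\operatorname{tr}V$. The steady-state mean-square error is $J=J_0+\operatorname{tr}(AV)/\mu$. By (4),

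$$AV+VA=\mu JA+A^{1/2}\big[\mathcal W(\tilde V)+\mu\Gamma\big]A^{1/2}.$$

The bracket has Frobenius norm at most $c\operatorname{tr}(AV)+c\mu\,e^\top Re=c\mu(J-\eta)$. Solving entrywise, as for $Y$, gives

$$\Big\|V-\frac{\mu J}2I\Big\|_F\le\frac{c\mu}2(J-\eta).$$

If $e=0$, then $V=\mu\eta Y$ and $J=\eta(1+\zeta^\circ)$, so the sharper estimate (10) applies. Taking traces proves the following.

**Theorem 4.** *Under A1 and A2, if $\mu<\mu_c$, then*

$$\lim_{n\to\infty}E\|d_n\|^2=\frac{\mu NJ}2(1+\delta),\qquad |\delta|\le\frac c{\sqrt N}.$$

*If $e=0$, then $|\delta|\le c(c+1)/\sqrt{rN}$.*

Letting $n\to\infty$ in Theorem 2 also shows that the steady-state formula of [2] has relative error $\lesssim\chi\theta/\sqrt r$.

### E. Steady-state misadjustment

For $J_0>0$, the misadjustment is $\zeta=(J-J_0)/J_0$. Self-adjointness gives

$$\zeta=\frac{\langle Y,\Sigma\rangle}{\mu J_0}=\zeta^\circ+\frac{\langle\tilde Y,\Gamma\rangle}{J_0}.$$

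Using (6), (9), and (10), we obtain the last result.

**Theorem 5.** *Under A1 and A2, if $\mu<\mu_c$ and $J_0>0$, then*

$$\frac{s_b}{1-s_b}-\Delta\le\zeta\le\frac{s_c}{1-s_c}+\Delta,\qquad \Delta=\chi\theta\omega\,\frac{e^\top Re}{J_0}.$$

For Gaussian input, both sides equal [2, Eq. (29)]. For log-concave input and a system that satisfies the constraints, $\Delta=0$, and

$$\frac{\mu\operatorname{tr}Z}{2-\mu\operatorname{tr}Z}\le\zeta\le\frac{\sum_i\frac{\mu\lambda_i}{1-4\mu\lambda_i}}{2-\sum_i\frac{\mu\lambda_i}{1-4\mu\lambda_i}}.$$

## IV. Examples

Write $\hat z=Q^\top\hat x$. In each example, the component of $\hat x$ orthogonal to the columns of $Q$ is standard Gaussian and independent of $\hat z$. In the last two examples, the constraints fix $K$ coordinates at their true values, $\eta=0$, and $d_0$ is the first coordinate vector.

### A. Extremal inputs

Fix any $R$ and $C$, and take $t\in\{b,c\}$. Let the entries of $\hat z$ be independent, with zero mean, unit variance, and fourth moment $t+1$. Then

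$$\mathcal W(S)=2S+(t-2)\operatorname{diag}(S_{11},\dots,S_{NN}).$$

The eigenvalues of $\mathcal V$ are $t$ and $2$, so *A1* holds. Also, $\Gamma=0$.

On diagonal matrices, $T$ coincides with (7), whose entries are nonnegative. Since $\rho=\lim_n\|T^n(I)\|^{1/n}$, the Perron–Frobenius theorem gives $\rho=\rho_t$. Consequently, $\mu_*=\mu_t$ and $\zeta=s_t/(1-s_t)$.

Centered exponential entries are log-concave and have fourth moment $9$. They therefore attain the log-concave worst case for the stability limit, the rate, and, when $e=0$, the misadjustment. For white input, their limit is $2/((N+8)\lambda_{\max})$. With $N=4$, as in the simulations of [2], this is half of the bound (1).

### B. The order in Theorem 2

Let $m=N-1$. Give $(u_1,\dots,u_N)$ the log-concave density proportional to $\exp(-u_1)$ on the convex set

$$u_1\ge m,\qquad |u_j|\le u_1\quad(j\ge2).$$

The coordinates are uncorrelated. Let $\hat z$ be their standardization, and take $R=I$ and $\mu=1/N$. Then $r=N$ and $\theta\to2$ as $N\to\infty$.

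The variable $\varsigma=(u_1-m)/\sqrt m\ge0$ has density proportional to $(1+\varsigma/\sqrt m)^m\exp(-\sqrt m\,\varsigma)$. This function is dominated by $(1+\varsigma)\exp(-\varsigma)$ and tends to $\exp(-\varsigma^2/2)$. The moments of $\varsigma$ therefore tend to those of the half-normal law. Since $E[\hat z_j^2\mid u_1]=u_1^2/E[u_1^2]$ for $j\ge2$,

$$\frac{\operatorname{Cov}(\hat z_1^2,\|\hat z\|^2)}{\sqrt N}\longrightarrow\frac{2\sqrt{2/\pi}\,(4/\pi-1)}{1-2/\pi}>1.$$

By symmetry, $\Theta=(\mathcal W-2)(I)$ is diagonal, with equal entries for $j\ge2$. As $\|\Theta\|_F\le6\sqrt N$, those entries have modulus at most $9$. For large $N$, $\Theta_{11}\ge\sqrt N$.

Here $G_j=(1-1/N+2/N^2)^jI$, which is at least $I/\mathrm e$ for $j<N$. For $k<N$, we have $(X_k)_{11}\ge(1-1/N)^{2k}\ge1/8$. By (11) and (14), $\operatorname{tr}X_k\le4$ for large $N$. Equation (13) then gives

$$m_N-m_N^G\ge\frac1{\mathrm eN}\Big(\frac{\sqrt N}8-36\Big)$$

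for large $N$. The order $r^{-1/2}$ in the bound on $m_n$ is thus optimal.

This input also has $\kappa\ge N+\sqrt N$ for large $N$. The one-step energy argument therefore stops at or below $2/(N+\sqrt N)$, whereas Theorem 1 guarantees stability up to $2/(N+8)$.

### C. The order in Theorem 3

Let $(\hat z_1,\hat z_2)$ be uniform on the disc of radius $2$, so that $E[\hat z_1^2\hat z_2^2]=2/3$. Let the other entries be independent standard Gaussians. Take $R$ diagonal, with $\lambda_2=N^{-3}$ and all other $\lambda_i=1$. Set $\mu=1/N$ and $n=N^2$, so that $a_2=N^{-4}$.

By sign symmetry, $X_k$ is diagonal. Put $\Phi_k=\operatorname{tr}(AX_k)$. Then

$$(X_{k+1})_{ii}=(1-2a_i)(X_k)_{ii}+a_i\sum_jE[\hat z_i^2\hat z_j^2]\,a_j(X_k)_{jj},\tag{18}$$

and the last sum lies in $[0,3\Phi_k]$.

Summing over $i$ gives $m_{k+1}=m_k-(1+O(1/N))\Phi_k$. For large $N$, it follows that $\sum_k\Phi_k\le2$ and $(X_k)_{22}\le6a_2$. The remainder $m_k'=m_k-(X_k)_{22}$ satisfies

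$$m'_{k+1}\le\Big(1-\frac1{2N}\Big)m_k'+12a_2^2.$$

Hence $m_n'=o(a_2)$ and $\sum_{k<n}\Phi_k\to1$.

Summing (18) over $k<n$ with $i=1$ gives $\sum_{k<n}a_1(X_k)_{11}\to1/2$. Doing the same with $i=2$ gives

$$\frac{m_n}{a_2}\longrightarrow1-\frac13\cdot\frac12=\frac56.$$

For Gaussian input, the same calculation gives $m_n^G/a_2\to1$.

The left side of the inequality in Theorem 3 thus tends to $\ln(6/5)$, while $\ln(5\theta/m_n^G)\sim4\ln r$. The order $1/\ln r$ is therefore optimal, and the ratio $m_n/m_n^G$ need not tend to one.

## V. Conclusion

We extended the mean-square theory of the CLMS algorithm from Gaussian input to i.i.d. input with finite fourth moments. For log-concave input, a designer needs only the spectrum of the projected covariance to obtain the exact worst-case step-size limit and convergence rate. The same holds for the misadjustment when the system satisfies the constraints. The Gaussian learning curve remains accurate at all times, with optimal error orders $r^{-1/2}$ on the linear scale and $1/\ln r$ on the decibel scale.
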